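\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\title{\bf Minimax Surrogate Learning with Two Rounds of Task and Label Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auxiliary measurements that can be taken during annotation, but not at deployment, can be converted into surrogate labels. For a convex class with entropy exponent $\alpha\in(0,2)$, Ye, Zhang and Qu (2026) bound the resulting excess risk by terms of order $n^{-1/2}$ in the number $n$ of labels, plus a localization bias. We determine the minimax excess risk without assuming convexity, localization or metric stability. When the surrogate has mean squared error $\sigma^2\ge 1/n$, the contribution of the labels is
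\[
(\sigma^2/n)^{2/(2+\alpha)}+n^{-1}(1+n\sigma^2)^{(1-1/\alpha)_+}.
\]
The auxiliary tasks and the unlabeled pool each contribute a separate term. Our upper and lower bounds agree up to constants for $\alpha>1$, and up to a logarithmic factor on the $1/n$ term for $\alpha\le1$. The procedure uses two rounds of queries and does not know $\sigma$. We also find the minimax rate for a single round, which is polynomially worse in $\sigma$.
\end{abstract}

\section{Introduction}

A prediction study often has access to information at three prices. Routine covariates are nearly free, a definitive label is expensive, and auxiliary measurements lie in between. In cardiovascular screening, for instance, age and blood pressure are on file for every patient, laboratory tests can be ordered for many, and a confirmed diagnosis can be obtained for few. The deployed rule may use only the routine covariates. The tests are still useful for training it, because they help to predict the missing diagnoses.

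Ye, Zhang and Qu \cite{YZQ} formulate this problem as multi-task active learning. Their main theorem assumes that the optimal predictor and its estimate both lie within distance $\epsilon$ of a surrogate predictor. With $N^L$ labels and $N^U$ unlabeled instances, it bounds the excess risk at fixed confidence by a multiple of
\begin{equation}\label{eq:old}
\epsilon^2+\frac{\epsilon^{1-\alpha/2}+\sigma}{\sqrt{N^L}}
+\frac{\epsilon^{1/2-\alpha/4}}{(N^U)^{1/4}\sqrt{N^L}}+\frac{Q^{1/4}}{(N^L)^{3/4}},
\end{equation}
where $\sigma$ collects the surrogate and imputation errors and $Q$ is the number of tasks. The term $\sigma/\sqrt{N^L}$ remains however large the pool is. Moreover, the proof treats the labeled sample as independent and identically distributed, so it does not measure the benefit of choosing what to query.

We make three contributions. First, we construct a new estimator whose excess risk bound improves \eqref{eq:old} and involves no localization radius. It needs only boundedness and an entropy condition on the target class. The surrogate error is charged to the number of labels, and the imputation error is charged to the number of task queries.

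Second, we prove a matching lower bound for all sequential procedures. The minimax rate changes form at $\alpha=1$. Above this value there is an additional polynomial regime, caused by rare large errors of an otherwise accurate surrogate.

Third, we identify how much interaction is needed. Two rounds of queries attain the rate. With one round, the leading term deteriorates from $(\sigma^2/n)^{2/(2+\alpha)}$ to $(\sigma^\alpha/n)^{2/(2+\alpha)}$, and uniform sampling is already optimal.

Section~\ref{sec:back} gives the setting and reviews earlier work. Section~\ref{sec:method} describes the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Materials.

\section{Background}\label{sec:back}

\subsection{Notation and Query Setting}

Let $X$ denote the observable features and $Y$ the label. Fix any task-selection policy, possibly sequential or randomized. Let $W$ be the record it produces on an instance, namely the tasks performed and their outcomes. The pool consists of $N^U$ independent copies $(X_i,W_i,Y_i)$, of which only the $X_i$ are visible. A \emph{task query} at $i$ reveals $W_i$, and a \emph{label query} reveals $(W_i,Y_i)$. Repeating a query returns the same answer. The learner may make $N^W$ task queries and $N^L$ label queries, where $3\le N^L\le N^W\le N^U$. If tasks can only be performed together with labeling, as in \cite{YZQ}, half of the label queries can serve as task queries.

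We write $P_U$ for the average over the pool, $\|\cdot\|_U$ for the associated $L_2$ norm, and $\|\cdot\|_2$ for the population norm. The risk is $R(f)=\E\{(f(X)-Y)^2\}$, and $f^*$ minimizes it over a class $\F$. The regression function need not belong to $\F$.

Two surrogates are given: a predictor $\hat g(X,W)$ that uses the tasks, and a predictor $\tilde g(X)$ that does not. The main example is $\tilde g(X)=\hat g(X,\hat W(X))$ with imputed outcomes $\hat W(X)$. The policy and both surrogates may be fitted in any way on an initial cohort independent of the pool, on which we condition. Put
\[
\xi=\|Y-\hat g\|_2,\qquad \eta=\|\hat g-\tilde g\|_2,\qquad \rho=R(f^*)^{1/2}.
\]
If $\tilde g\in\F$, then $\rho\le\xi+\eta$. This membership is assumed in \cite{YZQ}, and here it can be arranged by adding $\tilde g$ to the class. As usual, we take the minimizers below to exist and the suprema to be measurable.

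\subsection{Related Works: Surrogate Learning and Active Regression}

For passive regression with entropy exponent $\alpha<2$, the worst-case excess risk is of order $n^{-2/(2+\alpha)}$ \cite{RST}; see also \cite{LRS}. When the best risk is $\sigma^2$, the optimistic bound of \cite{SST} is $\sigma/\sqrt n+1/n$ up to logarithms.

Xia and Wainwright \cite{XW} train on surrogate labels, and their bound contains the distance from the smoothed surrogate to the regression function. Su, Zhou and Huang \cite{SZH} obtain minimax rates, up to logarithms, when the calibration function is H\"older smooth. Zhou \cite{Zhou} treats a black box whose difference from the regression function is small and smooth. These three papers use passive labels. They exploit structure that we do not assume, so their rates describe different models.

Active sampling is known to improve the dependence on the noise level for linear classes \cite{CP,Gajjar}. Hanneke \cite{Han} proves a gain of this kind for every VC class in binary classification, and his result motivated the question studied here. Sampling rules that use surrogate labels have been analyzed asymptotically for finite-dimensional targets \cite{ZC,KB}. We know of no earlier work that gives the minimax dependence on the surrogate error under an entropy condition alone. Table~\ref{tab} compares the bounds that hold under such a condition.

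\begin{table}[h]
\centering\small
\caption{Excess risk with $n$ labels and an unlimited pool, when $\eta=0$, $\tilde g\in\F$ and $\xi=\sigma$.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Sampling & Bound\\
\midrule
Ye, Zhang and Qu \cite{YZQ} & passive & $\epsilon^2+(\epsilon^{1-\alpha/2}+\sigma)n^{-1/2}+n^{-3/4}$\\
Rakhlin et al.\ \cite{RST} & passive & $n^{-2/(2+\alpha)}$\\
Srebro et al.\ \cite{SST} & passive & $\sigma n^{-1/2}+n^{-1}$, up to logarithms\\
This paper & one round & $(\sigma^\alpha/n)^{2/(2+\alpha)}+n^{-1}$\\
This paper, $\alpha>1$ & two rounds & $(\sigma^2/n)^{2/(2+\alpha)}+n^{-1}(1+n\sigma^2)^{1-1/\alpha}$\\
This paper, $\alpha\le1$ & two rounds & $(\sigma^2/n)^{2/(2+\alpha)}+n^{-1}\log^3(e+n\sigma^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Methodology}\label{sec:method}

\subsection{Corrected Surrogate Labels}

On the pool we have $Y=\tilde g+\zeta^W+\zeta^L$, where $\zeta^W=\hat g-\tilde g$ and $\zeta^L=Y-\hat g$. A task query reveals one entry of $\zeta^W$, and a label query reveals one entry of $\zeta^L$. We treat the two residuals separately and in the same way, with $n=\lfloor N^W/3\rfloor$ and $n=\lfloor N^L/3\rfloor$ respectively.

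For a residual $\zeta$, the next subsection uses $2n$ queries to construct a function $q\ge1/2$ on the pool with $P_Uq=1$. We then draw $J_1,\dots,J_n$ independently with $\Pr(J_t=i)=q(i)/N^U$, query them, and set
\[
\hat\zeta_i=\frac{N^U}{n}\,\frac{\zeta_i}{q(i)}\,\#\{t:J_t=i\}.
\]
This is the inverse-probability correction of \cite{RRZ,PPI,ZC}. With $\hat Y=\tilde g+\hat\zeta^W+\hat\zeta^L$ and $\hat R(f)=\|f-\hat Y\|_U^2$, the output is Audibert's star estimator \cite{Aud}:
\begin{equation}\label{eq:star}
\hat f_0\in\argmin_{f\in\F}\hat R(f),\qquad
\hat f\in\argmin_{\{t\hat f_0+(1-t)f:\ f\in\F,\ t\in[0,1]\}}\hat R .
\end{equation}
It is a function of $X$ alone, and it belongs to $\F$ when $\F$ is convex. The error $\hat f-f^*$ lies in
\[
\cH=\{tf_1+(1-t)f_2-f_3:\ f_1,f_2,f_3\in\F,\ t\in[0,1]\}.
\]

\subsection{Learning the Query Distribution}

The choice $q=\frac12+\frac12\zeta^2/P_U\zeta^2$ would give $P_U[\zeta^2h^2/q]\le2\|\zeta\|_U^2\|h\|_U^2$ for every $h$. It cannot be estimated pointwise, since $\zeta$ is an arbitrary vector. We instead enforce a truncated form of this inequality on the level sets of functions in $\cH$.

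\textbf{Step 1: candidate sets.} Query $n$ independent uniform indices, and give each draw an independent mark $u$ uniform on $(0,1)$. For each integer $l\ge0$, let $S_l$ consist of the drawn indices $i$ whose mark satisfies $u\le2^l\zeta_i^2$. For $j\ge1$ and $b=2^{-j}$, partition $\cH$ into as few cells as possible so that any two functions in a cell differ by at most $b/4$ on $S_l$. In each cell choose $h'$ minimizing $P_U(|h'|>b/2)$, and put the set $\{i:|h'(X_i)|>b/2\}$ into a collection $\mathcal A_{j,l}$.

\textbf{Step 2: reweighting.} An \emph{expert} is a triple $\nu=(j,l,A_\nu)$ with $A_\nu\in\mathcal A_{j,l}$ nonempty. Its initial weight and its rate are
\[
p_{1,\nu}=\frac{2^{-j}4^{-l-1}}{|\mathcal A_{j,l}|},\qquad
\lambda_\nu=\min\{2^l,\,1/P_U(A_\nu)\}.
\]
Query $n$ further independent uniform indices $I_1,\dots,I_n$. For $t=1,\dots,n$, define
\begin{gather}
q_t(i)=\frac12+\frac12\,\frac{\sum_\nu p_{t,\nu}\lambda_\nu\I(i\in A_\nu)}{\sum_\nu p_{t,\nu}\lambda_\nu P_U(A_\nu)},\qquad
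G_{t,\nu}(i)=\frac{\lambda_\nu\zeta_i^2\,\I(i\in A_\nu)}{q_t(i)+\lambda_\nu\zeta_i^2},\label{eq:qt}\\
p_{t+1,\nu}=p_{t,\nu}\Big\{1+\tfrac14G_{t,\nu}(I_t)-\tfrac12\lambda_\nu P_U(A_\nu)\zeta_{I_t}^2\Big\}.\label{eq:update}
\end{gather}
Return $q=n^{-1}\sum_tq_t$, or $q\equiv1$ if there are no experts. For $|\zeta|\le1$ the factor in braces lies in $[1/2,5/4]$, so the weights stay positive and the series converge.

The update is of the Prod type \cite{CMS}, with expert-specific rates as in \cite{GSV}. Averaging responses to multiplicative weights follows \cite{FS}, and variance constraints imposed over a whole class appear in \cite{Huang}. All indices in Steps 1 and 2 are uniform and can be queried together. The full procedure therefore has two rounds. It does not use $\xi$, $\eta$, $\rho$, $\alpha$ or the confidence level.

\section{Theoretical Results}\label{sec:theory}

\subsection{Excess Risk Bound without Localization}

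\begin{assumption}[Boundedness]\label{a1}
The label, both surrogates and all $f\in\F$ take values in $[-1/2,1/2]$.
\end{assumption}

\begin{assumption}[Metric Entropy]\label{a2}
For some $\alpha\in(0,2)$, we have $\log\cN(\delta,\F,L_2(\mu))\le C_\F\delta^{-\alpha}$ for all $\delta>0$ and all finitely supported probability measures $\mu$.
\end{assumption}

Other bounded ranges reduce to Assumption~\ref{a1} by scaling. Assumption~\ref{a2} is the empirical entropy condition of \cite{YZQ} on $\F$, read as holding for every sample. Define
\[
\Phi(n,\sigma)=\Big(\frac{\sigma^2}{n}\Big)^{\frac{2}{2+\alpha}}+\frac{(1+n\sigma^2)^{(1-1/\alpha)_+}}{n},\qquad
\Psi(n,\sigma)=\frac{(1+n\sigma^2)^{\frac{\alpha}{2+\alpha}}}{n}.
\]
Let $\bar\Phi=\Phi$ if $\alpha>1$, and $\bar\Phi(n,\sigma)=\Phi(n,\sigma)+n^{-1}\log^3(e+n\sigma^2)$ if $\alpha\le1$.

\begin{theorem}[Excess Risk of Two-Round Surrogate Learning]\label{thm:up}
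Under Assumptions \ref{a1} and \ref{a2}, for every $x>0$, the estimator \eqref{eq:star} satisfies, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:main}
R(\hat f)-R(f^*)\le C\Big\{\underbrace{\bar\Phi(N^L,\xi)}_{\text{Labels}}
+\underbrace{\bar\Phi(N^W,\eta)}_{\text{Tasks}}
+\underbrace{\Psi(N^U,\rho)+\frac{\log^2N^U}{N^U}}_{\text{Pool}}+\frac{x}{N^L}\Big\},
\end{equation}
where $C$ depends only on $\alpha$ and $C_\F$. The one-round version, which takes $q\equiv1$, satisfies the same inequality with $\Psi$ in place of $\bar\Phi$.
\end{theorem}

The theorem dispenses with the localized realizability, metric stability, convexity and Lipschitz assumptions of \cite{YZQ}. To compare the conclusions, take $\tilde g\in\F$ and note that $\bar\Phi(n,\sigma)\le C\Psi(n,\sigma)\le C(\sigma/\sqrt n+1/n)$ for $\sigma\le1$. Hence \eqref{eq:main} is at most a multiple of
\[
\frac{\xi+\eta}{\sqrt{N^L}}+\frac{\log^2N^L+x}{N^L}.
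\]
For surrogates fitted on a cohort of size comparable to $N^L$, the proof of Lemma~4 in \cite{YZQ} bounds $\xi+\eta$ by a multiple of $\sigma+\{(Q+x)/N^L\}^{1/4}$, with $\sigma$ as in \eqref{eq:old}. So even this weakened form of Theorem~\ref{thm:up} gives \eqref{eq:old} with every term containing $\epsilon$ deleted.

The full bound is polynomially smaller. Suppose that $\alpha=3/2$, $N^L=n$ and $\xi^2=n^{-1/2}$, and that task queries and unlabeled instances are plentiful. Then \eqref{eq:old} is at least $n^{-3/4}$, one round gives $n^{-11/14}$, and two rounds give $n^{-5/6}$. The last two rates hold even when $X$ alone predicts $Y$ poorly.

\subsection{Minimax Optimality and the Value of a Second Round}

Consider the class
\[
\F_\alpha=\Big\{f:\mathbb N\to\mathbb R:\ \sum_j|2f(j)|^\alpha\le1\Big\},
\]
which is convex when $\alpha\ge1$, and the surrogates $\hat g(X,W)=W$ and $\tilde g=0$. Let $\mathcal P(\xi,\eta)$ consist of the laws on $\mathbb N\times[-1/2,1/2]^2$ with $\|Y-W\|_2\le\xi$, $\|W\|_2\le\eta$ and regression function in $\F_\alpha$. Let $\mathfrak M$ be the minimax expected excess risk over $\mathcal P(\xi,\eta)$, among all randomized sequential procedures with arbitrary output. Let $\mathfrak M_1$ be the same quantity for procedures that choose all queries after seeing the covariates but before seeing any answer.

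\begin{theorem}[Minimax Lower Bounds]\label{thm:low}
The class $\F_\alpha$ satisfies Assumption~\ref{a2} with $C_\F$ depending only on $\alpha$. If $\xi,\eta\in[0,1/2]$ and $N^L\xi^2\ge1$, then
\begin{align*}
\mathfrak M&\ge c\{\Phi(N^L,\xi)+\Phi(N^W,\eta)+\Psi(N^U,\xi+\eta)\},\\
\mathfrak M_1&\ge c\{\Psi(N^L,\xi)+\Psi(N^W,\eta)\},
\end{align*}
where $c>0$ depends only on $\alpha$.
\end{theorem}

Suppose that $N^U\ge N^L\log^2N^U$, and integrate the tail in Theorem~\ref{thm:up}. The bound on $\mathfrak M_1$ is then attained up to a constant for every $\alpha\in(0,2)$. The bound on $\mathfrak M$ is attained up to a constant for every $\alpha\in(1,2)$. For $\alpha\le1$ it is attained up to a constant when $\xi^2\ge(N^L)^{-\alpha/2}\log^5N^L$, and within a factor of order $\log^3N^L$ otherwise.

For $\alpha>1$, the second term of $\Phi$ determines its order when $1/n\le\sigma^2\le n^{-1/(1+\alpha)}$. In the corresponding hard instances, the surrogate is exact except for rare large errors in a few unknown regions, and the labels are spent on finding those regions.

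The theorems also determine the value of a budget $B$. Let a label query cost $c_L$ and a task query cost $c_W\le c_L$. No procedure can make more than $B/c_L$ label queries or $B/c_W$ task queries, and an even split of the budget buys half of each. Thus, for fixed $\xi,\eta>0$, an unlimited pool and large $B$, the minimax excess risk has order
\[
\Big(\frac{c_L\xi^2+c_W\eta^2}{B}\Big)^{\frac2{2+\alpha}}\ \text{with two or more rounds},\qquad
\Big(\frac{c_L\xi^\alpha+c_W\eta^\alpha}{B}\Big)^{\frac2{2+\alpha}}\ \text{with one}.
\]

\section{Discussion}\label{sec:disc}

A pilot sample suffices to find one query distribution that works for an entire nonparametric class, with no model for the residual variance. With that distribution, labels pay only for the error that remains after the tasks have been performed.

The results have four limits. They concern a new estimator, and do not sharpen the analysis of the estimator in \cite{YZQ}. The task policy and the surrogates are fixed before the pool is queried. Step 1 uses minimal covers, so we make no claim of computational efficiency and report no experiments. Finally, we have not determined the correct logarithmic factor for $\alpha\le1$ at very small surrogate error, or whether the term $\log^2N^U/N^U$ can be removed.

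\appendix
\bigskip
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Theoretical Proofs}

Constants $c,C$ depend only on $\alpha$ and $C_\F$ and may change between occurrences. Put
\[
\beta=\frac{\alpha}{2+\alpha}\in(0,\tfrac12),\qquad
K(b,s)=b^{-\alpha}\log^2(e+sb^\alpha),\qquad
\psi_\tau(v)=\min\{v^2/\tau,|v|\}.
\]
The function $K(b,\cdot)$ is increasing and concave, and $K(b,s)\le2s$ when $sb^\alpha\ge1$. Multiplying either argument by a constant changes $K$ by at most a constant factor. The classes $\cH$ and $(\cH-\cH)/2$ contain zero and are bounded by one. Covering each component function and the coefficient $t$ shows that both satisfy Assumption~\ref{a2} with a larger constant. We write $\mathcal G$ for either class.

\subsection{Theorem 1: Excess Risk of Two-Round Surrogate Learning}

We use two published results and one elementary fact.

\textbf{(F1)} (\cite[Theorem 4.4]{RV} at a fixed scale; see also \cite[Lemma 2]{FR}.) There are absolute constants $c_0,C_0>0$ with the following property. If a class of $[-1,1]$-valued functions on at most $s$ points has fat-shattering dimension at most $v$ at scale $c_0$, where $v\ge1$, then it has a $1/4$-cover in the supremum norm of log-cardinality at most $C_0v\log^2(e+s/v)$.

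\textbf{(F2)} (Dudley's inequality \cite[Theorem 8.1.6]{Ver}.) Let $T\subset\mathbb R^n$ contain zero and lie in the centered Euclidean ball of radius $r$, and let $\varepsilon$ be a vector of independent uniform signs. With probability at least $1-2e^{-y}$,
\[
\sup_{u\in T}\langle\varepsilon,u\rangle\le C\int_0^{2r}\sqrt{\log\cN(\delta,T,|\cdot|)}\,d\delta+Cr\sqrt y.
\]

\textbf{(F3)} Let $D$ be a sum of independent $[0,1]$-valued variables with $\E D\le M$. Then $\E e^{\kappa D}\le\exp\{(e^\kappa-1)M\}$ for $\kappa\ge0$, and so $\Pr(D>2M+x)\le e^{-x}$. If $\phi\ge0$ is concave and nondecreasing, then $\phi(D)\le\phi(M)(1+D/M)$. Consequently $\phi(M)\le C_1M$ implies $\E e^{\phi(D)}\le e^{C_2\phi(M)}$, with $C_2$ depending only on $C_1$.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
The argument relies on Lemmas \ref{lem:level}, \ref{lem:offset} and \ref{lem:res}, which are proved afterwards. Write $N=N^U$. It suffices to obtain failure probability $Ce^{-x}$ for $x\ge1$, since shifting $x$ by a constant adds only $C/N^L$ to the bound. The excess risk is at most one, so we may also assume $x\le\lfloor N^L/3\rfloor$.

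\textbf{Part 1: Basic inequality.} Let $h=\hat f-f^*$ and $d=\hat R(f^*)-\hat R(\hat f)$. We first derive a form of the geometric inequality of \cite{LRS}. The midpoint of $\hat f_0$ and $f^*$ is a candidate in \eqref{eq:star}, so
\[
\hat R(\hat f)\le\tfrac12\hat R(\hat f_0)+\tfrac12\hat R(f^*)-\tfrac14\|\hat f_0-f^*\|_U^2 ,
\]
and hence $\|\hat f_0-f^*\|_U^2\le4d$. Also, $\hat f$ is the projection of $\hat Y$ onto a segment containing $\hat f_0$, so $\|\hat f-\hat f_0\|_U^2\le\hat R(\hat f_0)-\hat R(\hat f)\le d$. Therefore $\|h\|_U^2\le9d$, and
\[
2P_U[(\hat Y-f^*)h]=\|h\|_U^2+d\ge\tfrac{10}9\|h\|_U^2.
\]
Let $\E$ act on a fresh observation. Since $R(\hat f)-R(f^*)=\|h\|_2^2-2\E[(Y-f^*)h]$, we obtain
\begin{equation}\label{eq:basic}
R(\hat f)-R(f^*)\le\|h\|_2^2-\tfrac{10}9\|h\|_U^2+2P_U[(\hat Y-Y)h]+2(P_U-\E)[(Y-f^*)h].
\end{equation}
Each bound in Parts 2 and 3 holds for all $h\in\cH$ at once, with probability at least $1-Ce^{-x}$.

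\textbf{Part 2: Query error.} For $\zeta^L$, take $n=\lfloor N^L/3\rfloor$ and $m=2n\xi^2+x\le3n$. By (F3), $nP_U(\zeta^L)^2\le m$ with probability at least $1-e^{-x}$. On this event, apply Lemma~\ref{lem:res} conditionally on the pool. Powers with exponent in $[0,1]$ are subadditive, $(x/n^2)^{1-\beta}\le x/n$, and $\log^3(e+x)\le Cx$. Hence $\bar\Phi(n,\sqrt{m/n})\le C\{\bar\Phi(N^L,\xi)+x/N^L\}$, and likewise for $\Psi$. Treating $\zeta^W$ in the same way gives
\begin{equation}\label{eq:query}
|P_U[(\hat Y-Y)h]|\le0.01\|h\|_U^2+C\{\bar\Phi(N^L,\xi)+\bar\Phi(N^W,\eta)+x/N^L\},
\end{equation}
with $\Psi$ in place of $\bar\Phi$ when $q\equiv1$.

\textbf{Part 3: Pool error.} Lemma~\ref{lem:offset} with $a=Y-f^*(X)$, $M=1+N\rho^2$ and $\tau=200$ gives
\begin{equation}\label{eq:pool}
|(P_U-\E)[(Y-f^*)h]|\le\frac{\|h\|_U^2+\|h\|_2^2}{200}+C\{\Psi(N,\rho)+x/N\}.
\end{equation}
To compare the two norms, let $b_j=1.01^{-j}$ and $d_j=b_j^2-b_{j+1}^2$ for $j\ge0$. For $|z|\le1$,
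\[
\sum_jd_j\I(|z|>b_j)\le z^2\le\sum_jd_j\I(|z|>b_{j+1}).
\]
Apply Lemma~\ref{lem:level} with $\omega=1$, $\gamma=0.01$, $b=b_{j+2}$ and $x+j$ in place of $x$. Simultaneously for all $j$,
\[
\E\,\I(|h|>b_{j+1})\le1.01\,P_U(|h|>b_{j+2})+C(b_j^{-\alpha}\log^2N+x+j)/N.
\]
Multiply by $d_j=1.01^4d_{j+2}$ and sum. The series converge because $\alpha<2$, and
\begin{equation}\label{eq:iso}
\|h\|_2^2\le1.01^5\|h\|_U^2+C(\log^2N+x)/N.
\end{equation}

\textbf{Assembling the bound.} Insert \eqref{eq:query}--\eqref{eq:iso} into \eqref{eq:basic}. The coefficient of $\|h\|_U^2$ is $1.01^6+0.03-10/9<0$, and the remaining terms give \eqref{eq:main}.
\end{proof}

\begin{lemma}[Supremum-Norm Entropy]\label{lem:sup}
If $|S|\le s$ and $b\in(0,1]$, then $\log\cN(b,\mathcal G,\ell_\infty(S))\le CK(b,s)$.
\end{lemma}

\begin{proof}
Suppose $v$ points are shattered at scale $t$. The Varshamov--Gilbert bound gives $e^{v/8}$ functions that are $t/2$-separated in $L_2$ of the uniform measure on these points. Hence $v\le Ct^{-\alpha}$. Now intersect $\mathcal G$ with an $\ell_\infty(S)$ ball of radius $r\le1$, subtract the center, and divide by $r$. By (F1), the intersection is covered by $e^{CK(r,s)}$ balls of radius $r/4$. Iterate over the radii $r=4^{-i}>b$, $i\ge0$. The exponents sum to at most $CK(b,s)$, since
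$K(r,s)\le(b/r)^\alpha\{1+\alpha\log(r/b)\}^2K(b,s)$.
\end{proof}

In the next two lemmas, $P_n$ is the empirical measure of $n$ independent draws from an arbitrary law $P$. The first uses symmetrization with a margin, as in \cite{Bar}.

\begin{lemma}[Weighted Level Sets]\label{lem:level}
Let $(X,\omega)\sim P$ with $\omega\in[0,1]$ and $nP\omega\le M$, and let $b,\gamma\in(0,1]$. With probability at least $1-2e^{-x}$, all $g\in\mathcal G$ satisfy
\[
nP_n[\omega\I(|g|>(1+\gamma)b)]\le(1+\gamma)\,nP[\omega\I(|g|>b)]+C_\gamma\{K(b,M)+x\},
\]
as well as the same inequality with $P_n$ and $P$ exchanged.
\end{lemma}

\begin{proof}
Given the sample, draw independent $\chi_i\sim\mathrm{Bernoulli}(\omega_i)$. Let primes denote an independent copy of all variables, and set
\[
Z=\sup_g\sum_i\big\{\chi_i\I(|g(X_i)|>(1+\gamma)b)-(1+\gamma)\chi_i'\I(|g(X_i')|>b)\big\}.
\]
The supremum of the first deviation is at most $\E[Z\mid(X_i,\omega_i)_i]$. The supremum of the second, computed on the primed sample, is at most $\E[Z\mid(X_i',\omega_i')_i]$. By Jensen's and Markov's inequalities, it suffices to show that $\E e^{\theta Z}\le e^{C_\gamma K(b,M)}$ for $\theta=\gamma/4$.

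Condition on the unordered pairs $\{(X_i,\chi_i),(X_i',\chi_i')\}$, whose orders are independent and uniform. Let $S$ be the set of points whose Bernoulli variable equals one, so that $|S|\le D=\sum_i(\chi_i+\chi_i')$. Take a $\gamma b/2$-cover of $\mathcal G$ in $\ell_\infty(S)$. If $g_0$ approximates $g$, then on $S$ the indicator $V=\I(|g_0|>(1+\gamma/2)b)$ lies between the two indicators in $Z$. Thus $Z$ is at most the maximum over the cover of $\sum_i\{\chi_iV(X_i)-(1+\gamma)\chi_i'V(X_i')\}$.

Each summand is either nonpositive or uniform on $\{1,-1-\gamma\}$, and
\[
\tfrac12(e^\theta+e^{-(1+\gamma)\theta})=e^{-\gamma\theta/2}\cosh\{(1+\gamma/2)\theta\}\le e^{-\gamma\theta/2+9\theta^2/8}\le1.
\]
Lemma~\ref{lem:sup} therefore gives $\E e^{\theta Z}\le\E e^{C_\gamma K(b,D)}$. Finally, apply (F3) with $M'=2M+b^{-\alpha}$ in place of $M$. Here $K(b,M')\le2M'$ and $K(b,M')\le CK(b,M)$.
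\end{proof}

The next lemma is a variant of the offset method of \cite{LRS}, with a penalty that is linear for large values.

\begin{lemma}[Truncated Offset Bound]\label{lem:offset}
Let $(X,a)\sim P$ with $|a|\le1$, and let $M\ge\max\{1,nPa^2\}$, $\tau>0$ and $x\ge1$. With probability at least $1-Ce^{-x}$, all $h\in\cH$ satisfy
\[
n|(P_n-P)(ah)|\le n(P_n+P)\psi_\tau(ah)+C\{M^\beta\tau^{1-2\beta}+(1+\tau)x\}.
\]
\end{lemma}

\begin{proof}
Fix the sample. Put $D=\sum_ia_i^2$, $\Delta(D)=D^\beta\tau^{1-2\beta}$ and
\[
Z=\sup_h\sum_i\{\varepsilon_ia_ih(X_i)-\psi_\tau(a_ih(X_i))\}.
\]
If $D=0$ then $Z=0$, so suppose $D>0$. If $u$ is the number $v$ clipped to $[-\tau,\tau]$, then $\pm v-\psi_\tau(v)\le\pm u-u^2/\tau$. Hence $Z\le\sup_{u\in T}\{\langle\varepsilon,u\rangle-|u|^2/\tau\}$, where $T$ is the set of coordinatewise clipped vectors $(a_ih(X_i))_i$. Clipping is a contraction, so Assumption~\ref{a2} for the measure with masses $a_i^2/D$ gives $\log\cN(\delta,T,|\cdot|)\le C(\sqrt D/\delta)^\alpha$.

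For $y\ge1$, let $r_0^2=C_1\tau\{\Delta(D)+\tau y\}$ and $r_j=2^jr_0$. By (F2), with probability at least $1-2\sum_{j\ge0}e^{-4^jy}\ge1-4e^{-y}$, all $j\ge0$ satisfy
\begin{align*}
\sup_{u\in T,\,|u|\le r_j}\langle\varepsilon,u\rangle
&\le C\big(D^{\alpha/4}r_j^{1-\alpha/2}+2^jr_j\sqrt y\big)\\
&=\frac{Cr_j^2}{\tau}\Big\{\Big(\frac{\tau\Delta(D)}{r_j^2}\Big)^{\frac{2+\alpha}4}+\frac{\tau\sqrt y}{r_0}\Big\}\le\frac{r_j^2}{4\tau},
\end{align*}
provided $C_1$ is large enough. On this event, vectors with $r_{j-1}<|u|\le r_j$, $j\ge1$, contribute negatively, so $Z\le r_0^2/(4\tau)\le C\{\Delta(D)+\tau y\}$.

It follows that $\E_\varepsilon e^{2\theta Z}\le Ce^{C\theta\Delta(D)}$ for $\theta=c/(1+\tau)$. Since $\theta\Delta(M)\le CM$, (F3) gives $\E e^{2\theta Z}\le Ce^{C\theta\Delta(M)}$.

Now let $Z_0=\sup_h\{n(P_n-P)(ah)-n(P_n+P)\psi_\tau(ah)\}$. Replace $P$ by an independent empirical measure, using Jensen's inequality. Exchanging the $i$th observations of the two samples leaves the penalty unchanged and reverses the sign of the $i$th difference. Symmetrization and the Cauchy--Schwarz inequality thus give $\E e^{\theta Z_0}\le\E e^{2\theta Z}$. Apply Markov's inequality, and repeat the argument with $-a$.
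\end{proof}

The last two lemmas concern a fixed pool and a fixed residual $\zeta\in[-1,1]^{N^U}$. Probabilities refer to the randomness of the procedure.

\begin{lemma}[Variance Control on Level Sets]\label{lem:design}
Let $x\ge1$ and $m\ge\max\{x,nP_U\zeta^2\}$. With probability at least $1-Ce^{-x}$, the output $q$ of Steps 1 and 2 satisfies
\[
nP_U\big[\min\{1,\lambda\zeta^2/q\}\I(|h|>b)\big]
\le C\big\{(\lambda m+(\lambda-1)K)\,P_U(|h|>b/2)+K+x\big\}
\]
for all $h\in\cH$, $b=2^{-j}$ with $j\ge1$, and $\lambda=2^l$ with $l\ge0$. Here $K=K(b,\lambda m)$.
\end{lemma}

\begin{proof}
We have $1+j+l\le CK$, because $K\ge b^{-\alpha}$ and $K\ge\log(\lambda b^\alpha)$. The events excluded below have total probability at most $Ce^{-x}$.

\emph{The candidate sets.} By (F3) and a union bound, $|S_l|\le2\lambda m+x+l\le4\lambda m$ for every $l$. Lemma~\ref{lem:sup} at scale $b/8$ then gives
\begin{equation}\label{eq:prior}
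\log(1/p_{1,\nu})\le CK\qquad\text{for every expert }\nu=(j,l,A_\nu).
\end{equation}
Let $h'$ be the representative of the cell containing $h$, and let $A=\{|h'|>b/2\}$. By construction,
\begin{equation}\label{eq:contain}
P_U(A)\le P_U(|h|>b/2),\qquad\{|h|>b\}\subset A\cup\{|h-h'|>b/2\}.
\end{equation}
Apply the exchanged form of Lemma~\ref{lem:level} to the sample of Step 1, with $\mathcal G=(\cH-\cH)/2$, $\omega=\I(u\le\lambda\zeta^2)$, $\gamma=1$, scale $b/8$, and $x+j+l$ in place of $x$. Since $|h-h'|/2\le b/8$ on $S_l$, the empirical term vanishes. Thus, for all $h,j,l$,
\begin{equation}\label{eq:miss}
nP_U\big[\min\{1,\lambda\zeta^2\}\I(|h-h'|>b/2)\big]\le C(K+x).
\end{equation}

\emph{The weights.} Condition on Step 1. From \eqref{eq:qt}, for every index $i$,
\[
\sum_\nu p_{t,\nu}G_{t,\nu}(i)\le\frac{\zeta_i^2}{q_t(i)}\sum_\nu p_{t,\nu}\lambda_\nu\I(i\in A_\nu)
\le2\zeta_i^2\sum_\nu p_{t,\nu}\lambda_\nu P_U(A_\nu).
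\]
So \eqref{eq:update} never increases the total weight, and $p_{n+1,\nu}\le1$. For $s\in[0,1/4]$ and $s'\in[0,1/2]$, we have $\log(1+s-s')\ge s-s'-(s-s')^2\ge\frac34s-\frac32s'$. Taking logarithms in \eqref{eq:update} and summing yields
\[
\sum_tG_{t,\nu}(I_t)\le4\lambda_\nu P_U(A_\nu)\sum_t\zeta_{I_t}^2+6\log(1/p_{1,\nu}).
\]
By (F3), $\sum_t\zeta_{I_t}^2\le3m$ with probability at least $1-e^{-x}$.

The function $G_{t,\nu}$ takes values in $[0,1]$ and is determined by $I_1,\dots,I_{t-1}$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{s\le t}\{\frac12P_UG_{s,\nu}-G_{s,\nu}(I_s)\}$ is a supermartingale. A union bound with weights $p_{1,\nu}$ shows that, with probability at least $1-e^{-x}$, every expert satisfies
\[
\tfrac12\sum_tP_UG_{t,\nu}\le\sum_tG_{t,\nu}(I_t)+\log(1/p_{1,\nu})+x.
\]
Now $G_{t,\nu}(i)$ is convex in $q_t(i)$, and $z/(1+z)\ge\frac12\min\{1,z\}$. Jensen's inequality and \eqref{eq:prior} give
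\begin{equation}\label{eq:expert}
nP_U\big[\min\{1,\lambda_\nu\zeta^2/q\}\I_{A_\nu}\big]\le C\{\lambda_\nu mP_U(A_\nu)+K+x\}.
\end{equation}

\emph{Conclusion.} Replacing $\lambda_\nu$ by $\lambda$ multiplies the left side of \eqref{eq:expert} by at most
\[
\lambda/\lambda_\nu=\max\{1,\lambda P_U(A_\nu)\}\le1+(\lambda-1)P_U(A_\nu).
\]
As $x\le m$, the set $A$ in \eqref{eq:contain} contributes at most $C\{(\lambda m+(\lambda-1)K)P_U(A)+K+x\}$. This is trivially true if $A$ is empty. Since $q\ge1/2$, the other set contributes at most twice \eqref{eq:miss}.
\end{proof}

\begin{lemma}[Uniform Residual Correction]\label{lem:res}
Let $x\ge1$ and $\max\{x,nP_U\zeta^2\}\le m\le3n$. With probability at least $1-Ce^{-x}$, all $h\in\cH$ satisfy
\[
|P_U[(\hat\zeta-\zeta)h]|\le\|h\|_U^2/200+C\{\bar\Phi(n,\sqrt{m/n})+x/n\}.
\]
For $q\equiv1$, the same holds with $\Psi$ in place of $\bar\Phi$.
\end{lemma}

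\begin{proof}
Condition on a $q$ satisfying Lemma~\ref{lem:design}. Let $P$ be the law of $J_1$, let $P_n$ be the empirical measure of $J_1,\dots,J_n$, and put $a=\zeta/(2q)$. Then
\[
|a|\le1,\qquad nPa^2\le m,\qquad P_U[(\hat\zeta-\zeta)h]=2(P_n-P)(ah).
\]
Let $\tau\ge m^{-1/\alpha}$ be an integer power of two, to be chosen later. The constants up to \eqref{eq:Lam} do not depend on $\tau$. For $b=2^{-j}$ with $j\ge2$, set $\lambda_b=\max\{1,b/\tau\}$ and $\omega_b=\min\{\lambda_ba^2,|a|\}$. Directly from the definitions,
\[
\psi_\tau(ab)=\psi_\tau(b)\,\omega_b,\qquad
\psi_\tau(b)\lambda_b=b^2/\tau,\qquad
q\,\omega_b\le\min\{1,\lambda_b\zeta^2/q\}.
\]
If $\lambda_b>1$, then $mb^\alpha\ge\lambda_b^\alpha>1$, and hence $K(b,\lambda_bm)\le CK(b,m)\le Cm$. For every $b$, Lemma~\ref{lem:design} therefore gives
\begin{equation}\label{eq:lev}
nP[\omega_b\I(|h|>b)]\le C\{\lambda_bmP_U(|h|>b/2)+K(b,m)+x\}.
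\end{equation}
Apply Lemma~\ref{lem:level} with $\gamma=1$, $M=\lambda_bm$ and $x+j$ in place of $x$. With probability at least $1-Ce^{-x}$, a bound of the same form holds for $nP_n[\omega_b\I(|h|>2b)]$, for all $b$ and $h$.

Wherever $h\ne0$, some $b$ satisfies $2b<|h|\le4b$. Thus
\[
\psi_\tau(ah)\le16\sum_b\psi_\tau(b)\,\omega_b\,\I(|h|>2b).
\]
Also $\sum_bb^2\I(|h|>b/2)\le6h^2$ and $\sum_b\psi_\tau(b)\le1$. Summing the level-set bounds and applying Lemma~\ref{lem:offset} gives
\begin{equation}\label{eq:tau}
n|(P_n-P)(ah)|\le C\Big\{\frac m\tau\|h\|_U^2+m^\beta\tau^{1-2\beta}+\Lambda+(1+\tau)x\Big\},
\end{equation}
where $\Lambda=\sum_b\min\{b^2/\tau,b\}\,b^{-\alpha}\log^2(e+mb^\alpha)$.

Since $\alpha<2$ and $m\tau^\alpha\ge1$, the terms of $\Lambda$ with $b\le\tau$ sum to at most
\[
C\tau^{1-\alpha}\log^2(e+m\tau^\alpha)\le C\tau^{1-\alpha}(m\tau^\alpha)^\beta=Cm^\beta\tau^{1-2\beta}.
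\]
If $\alpha>1$, the terms with $b>\tau$ obey the same bound, because $\sum_{i\ge1}2^{i(1-\alpha)}(1+i)^2<\infty$. If $\alpha\le1$, there are at most $C\log(e+m)$ such terms, each at most $\log^2(e+m)$. Hence
\begin{equation}\label{eq:Lam}
\Lambda\le Cm^\beta\tau^{1-2\beta}+C\,\I(\alpha\le1)\log^3(e+m).
\end{equation}
Choose $\tau$ to be the least power of two that is at least $\max\{C_*m/n,\,m^{-1/\alpha}\}$. For a large constant $C_*$, the coefficient of $\|h\|_U^2$ in \eqref{eq:tau} is at most $n/400$. Moreover $\tau\le C$, and
\[
m^\beta\tau^{1-2\beta}\le C\{n(m/n^2)^{2/(2+\alpha)}+m^{1-1/\alpha}\}.
\]
This proves the first claim.

For $q\equiv1$, let $\tau$ be a large constant power of two, so that $\lambda_b=1$. Replace \eqref{eq:lev} by the trivial bound $nP[\omega_b\I(|h|>b)]\le nP_U(|h|>b/2)$. Then \eqref{eq:tau} holds with $n/\tau$ in place of $m/\tau$, and by \eqref{eq:Lam} its other terms total at most $C(m^\beta+x)$.
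\end{proof}

\subsection{Theorem 2: Minimax Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\textbf{Part 1: Entropy of $\F_\alpha$.} This is an entropy estimate for a diagonal operator (compare \cite{Carl}), and we prove it directly. The class is invariant under permutations, so we may assume $\mu(j)\le1/j$. For $\delta\le1$, put $k=\delta^{-\alpha}$ and $s_j=\max\{1,j/k\}^{1/2}$. Round $f(j)$ toward zero to $z_j\delta s_j$, with $z_j\in\mathbb Z$. The squared error in $L_2(\mu)$ is at most
\[
\delta^2+\sum_{j>k}j^{-1}(\delta s_j)^{2-\alpha}|f(j)|^\alpha\le\delta^2+\delta^{2-\alpha}/k=2\delta^2.
\]
The integer vectors satisfy $\sum_j|z_js_j|^\alpha\le k$, so their number is at most
\[
e^k\prod_j\sum_{z\in\mathbb Z}e^{-|zs_j|^\alpha}\le\exp\Big(k+C\sum_je^{-s_j^\alpha}\Big)\le e^{Ck}.
\]

\textbf{Part 2: A testing bound.} We combine Assouad's method with the change of measure used for bandits in \cite{ACFS}. Consider a pool with one hidden response $Z$ per instance. Take $k$ disjoint blocks of $r$ points of $\mathbb N$, each point having $X$-probability $p$, and set $b=k^{-1/\alpha}/4$. Let $P_0$ and $P_1$ be laws with means $0$ and $b$, with $\mathrm{KL}(P_0\|P_1)\le\kappa$.

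Independently for each block $a$, let $\theta_a=0$ with probability $1/2$, and otherwise let $\theta_a$ be uniform on $\{1,\dots,r\}$. At the point $(a,j)$, the response has law $P_1$ if $\theta_a=j$ and law $P_0$ otherwise. Outside the blocks, $Z=0$. The regression function $f_\theta$ belongs to $\F_\alpha$, so the excess risk is $\|\hat f-f_\theta\|_2^2$.

Let $T_{aj}$ count the distinct queried instances with covariate $(a,j)$, and let $\bar T=\sum_{a,j}\E T_{aj}$ under this prior. We claim that every procedure satisfies
\begin{equation}\label{eq:test}
\E\|\hat f-f_\theta\|_2^2\ge\frac{kpb^2}4\Big\{1-\Big(\frac{\kappa\bar T}{kr}\Big)^{1/2}\Big\}.
\end{equation}
Let $\mathbb P_{aj}$ be the joint law, given $\theta_a=j$, of the other coordinates of $\theta$, the covariates, the internal randomness and the answers. The law of the covariates does not depend on $\theta$, and the first query to an instance returns a fresh draw. The chain rule thus gives $\mathrm{KL}(\mathbb P_{a0}\|\mathbb P_{aj})\le\kappa\E_{a0}T_{aj}$. By Pinsker's inequality and $z^2+(z-b)^2\ge b^2/2$, the point $(a,j)$ contributes at least
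\[
\frac p{2r}\big\{\E_{a0}\hat f(a,j)^2+\E_{aj}(\hat f(a,j)-b)^2\big\}
\ge\frac{pb^2}{4r}\Big\{1-\sqrt{\kappa\E_{a0}T_{aj}/2}\Big\}.
\]
Since $\sum_{a,j}\E_{a0}T_{aj}\le2\bar T$, summation and Jensen's inequality prove \eqref{eq:test}. In particular, the risk is at least $kpb^2/8$ whenever $\kappa\bar T\le kr/4$.

\textbf{Part 3: Four constructions.} Suppose that $n$ queries are allowed, $\sigma\le1/2$ and $m=n\sigma^2\ge1$. Each construction has $|Z|\le1/2$ and $\E Z^2\le\sigma^2$ for every $\theta$. For the laws on $\{-s,s\}$ with means $0$ and $b\le s/2$, the divergence is $-\frac12\log(1-b^2/s^2)$, so we may take $\kappa=b^2/s^2$. Note also that $1+2/\alpha=1/\beta$.

\emph{(a) Evenly spread errors.} Take $r=1$, $k=\lceil(n/\sigma^2)^\beta\rceil$, $p=1/k$ and $s=\sigma$. Then $4b\le(\sigma^2/n)^{1/(2+\alpha)}\le\sigma^{4/(2+\alpha)}\le\sigma$, and $\kappa n\le k/16$. The risk is at least $b^2/8\ge c(\sigma^2/n)^{2/(2+\alpha)}$.

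\emph{(b) Rare errors.} Take an integer $k\in[1,m]$, $r=\lceil16nb/k\rceil$ and $p=1/(kr)$. Let $P_0$ be the point mass at zero. Let $P_1$ put mass $2b$ at $1/2$ and the rest at zero. The divergence is $-\log(1-2b)$, so we may take $\kappa=4b$, and then $\kappa n\le kr/4$. Also $\E Z^2\le b/(2r)\le k/(32n)\le\sigma^2$. The risk is at least
\[
b^2/(8r)\ge c\min\{k^{-2/\alpha},\,k^{1-1/\alpha}/n\}.
\]
The choice $k=1$ gives $c/n$. If $\alpha>1$ and $m^{-1/\alpha}\ge\sigma^2$, the choice $k=\lfloor m\rfloor$ gives $cm^{1-1/\alpha}/n$. If instead $m^{-1/\alpha}<\sigma^2$, then
\[
m^{1-1/\alpha}/n=m^\beta(m^{-1/\alpha})^{1-2\beta}/n\le(\sigma^2/n)^{2/(2+\alpha)},
\]
which is covered by (a). Together, (a) and (b) give the lower bound $c\Phi(n,\sigma)$.

\emph{(c) A finite pool.} Here we allow any number of queries and assume only that $M=N^U\sigma^2\ge1$. Take $r=1$, $k=\lceil M^\beta\rceil$, $p=\sigma^2/k$ and $s=1/2$, and put the remaining mass outside the blocks. Then $\bar T\le M$, so $\kappa\bar T\le k^{-2/\alpha}M/4\le k/4$. The risk is at least $\sigma^2b^2/8\ge c\Psi(N^U,\sigma)$.

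\emph{(d) One round.} Take $k=\lceil m^\beta\rceil$, and let $X$ be uniform on $k\lceil\sigma^{-2}\rceil$ points. Choose $k$ of these points uniformly at random as blocks, with $r=1$ and $s=1/2$. Then $kp\ge\sigma^2/2$. The queries of a one-round procedure are independent of the chosen points, so the average of $\bar T$ over this choice is at most $m$. The right side of \eqref{eq:test} is convex and decreasing in $\bar T$, and $\kappa m\le k/4$. The average risk is therefore at least $\sigma^2b^2/16\ge c\Psi(n,\sigma)$.

\textbf{Assembling the bounds.} For the label terms, set $W=0$, $Y=Z$, $\sigma=\xi$ and $n=N^L$. Task queries then reveal nothing. For the task terms, set $W=Y=Z$, $\sigma=\eta$ and $n=2N^W$, which bounds the total number of queries. This applies when $N^W\eta^2\ge1$. Otherwise the task terms are at most $C/N^L$, and the label terms dominate them. For the pool term, use (c) with $\sigma=\max\{\xi,\eta\}$ and the corresponding embedding. All these laws lie in $\mathcal P(\xi,\eta)$. The maximum of the resulting bounds is at least one third of their sum, which completes the proof.
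\end{proof}

\end{document}
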